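# Dynamic transfer learning with shuffled tasks: a tradeoff between memory and time stamps

Claude

*Autonomous unpublished manuscript*

Dynamic transfer learning carries labels from a source task to the newest of a sequence of unlabeled target tasks. The meta-task scheduler of Wu and He handles sudden shifts by pairing older tasks with newer ones, and it was tested by shuffling a smooth sequence. We study how far such scheduling can be improved in a model of that experiment. A task has $K$ equally likely, separated clusters that move smoothly with an observed descriptor in $[0,n]^q$, where $q$ is fixed. Each time stamp brings a uniformly random descriptor and $m$ unlabeled examples. Put $\kappa=\max(1,K/m)$. Chains of nearby tasks that run forward in time need order $\kappa n^{q+1}$ time stamps, however much is stored. Our main result covers arbitrary learners with $S\gtrsim K\log(nK)$ bits of memory. If $K=2$, or if $K$ is even and $m$ is at most a small multiple of $K/\log(nK)$, the optimal number of time stamps is $\kappa n^q(1+nK/S)$ up to logarithmic factors. In these regimes, beating forward scheduling by a factor $s\le n$ requires about the memory of $s$ tasks, and a scheduler with backward pairs achieves it.

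**KEYWORDS**
transfer learning, distribution shift, task scheduler, memory lower bound, random-query model, synchronization

## 1. Introduction

When a target task evolves gradually, labels can be passed from each time stamp to the next (Kumar et al., 2020; Wang et al., 2022). The learner only needs to remember its current model. A sudden shift breaks this relay. Wu and He (2022a) therefore allow every meta-pair $i\to j$ with $i<j$. Their framework L2S favors pairs with small discrepancy and pseudo-labels the tasks in order of arrival. Its largest reported gain is on Rotating MNIST with the last 18 time stamps shuffled.

Shuffling destroys no information, since a learner that stores everything can restore the order. This raises two questions. How much does a scheduler lose by moving labels only forward in time? Could a different method, such as a meta-learned initialization or a sketch of the history, recover the loss without storing many tasks?

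We answer both questions for tasks with separated clusters. Here $n$ is the distance from the source to the newest task in units of the margin, and $q$ is the number of factors of variation. We obtain three results.

- **A lower bound for all learners.** Even with two clusters and arbitrarily many examples per task, a learner with $S$ bits needs $\Omega(n^{q+1}/(S\log n))$ shuffled time stamps. With an even number $K$ of clusters and $m\le cK/\log(nK)$ examples per task, the bound gains a factor $K^2/m$.
- **The cost of forward scheduling.** Forward chains of nearby tasks need order $\kappa n^{q+1}$ time stamps. Up to a logarithm, this is $n$ times what suffices for sorted tasks.
- **A matching scheduler.** Growing several unlabeled chains in parallel and joining them at the end attains the lower bound, up to logarithms, in both regimes above, provided $S\gtrsim K\log(nK)$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the lower bounds, Section 5 gives the scheduler, and Section 6 concludes. The study is theoretical, and all proofs appear in the Supplementary material.

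## 2. Related work

Our question comes from dynamic transfer learning, and our tools come from bounded-memory computation.

### 2.1. Dynamic transfer learning

Guarantees for gradual self-training (Kumar et al., 2020; Wang et al., 2022) and for meta-learning on consecutive tasks (Wu and He, 2022b) rely on consecutive tasks being close. Chen and Chao (2021) reconstruct an order from a stored pool of unindexed data. Wang et al. (2020) use an observed continuous domain index, as we do. Huang et al. (2026) report that a recent gradual adaptation method loses accuracy when domains are randomly ordered. To our knowledge, no earlier work gives a tradeoff between memory and the number of shuffled unlabeled tasks.

### 2.2. Learning with bounded memory

Chen et al. (2022) show that supervised continual learning needs memory linear in the number of tasks when all of them must be remembered. Our learner is tested on one task, and for $K=2$ its answer on the hard instances is a single bit.

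The closest results concern the random-query model, in which an algorithm sees random coordinates of its input. Raz and Zhan (2020) proved a quadratic time-space bound for zero-error parity. Dinur (2024) extended it to bounded error, up to logarithms, and to functions of large total influence. Our case $q=1$, $K=2$ is essentially this parity problem, and its exponent is due to them. More recent work treats correlation clustering (Garg, He, and Papakonstantinou, 2026) and XOR-functions (Garg, Sundaresan, and Velusamy, 2026). Chiplunkar et al. (2022) study parities of cycles when each edge arrives once, and they encode signs in a double cover, as we do.

For $q\ge2$, labels can travel along many redundant routes, and the problem becomes synchronization on a grid (Abbe et al., 2018). We prove a memory bound for synchronization on every bounded-degree graph, for which we know no earlier source. The proof draws on information arguments of Shamir (2014) and Braverman et al. (2016), a Hellinger chain inequality of the kind proved by Jayram (2009) and Foster et al. (2024), and the cluster flip of Swendsen and Wang (1987).

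## 3. Preliminaries

This section fixes the task families and the learners.

### 3.1. Notation

Fix an integer $q\ge1$. For an integer $n$, each descriptor $\theta\in[0,n]^q$ specifies a task $\mathcal D_\theta$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X$ is a subset of a Euclidean space. A descriptor might record a rotation angle and a noise level. We write $\epsilon_{N+1}(h)$ for the classification error of $h$ on the newest task, and set

$$\kappa=\max(1,K/m),\qquad \mathcal X_0=[-7,7]^{2^q}\times[0,7K].$$

Logarithms are natural unless a base is shown. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $q$.

### 3.2. Problem definition

**Definition 3.1.** *(Smooth Task Family) A family consists of centers $z_k:[0,n]^q\to\mathcal X$ and labels $y_k\in\{\pm1\}$, for $k=1,\dots,K$, such that*

$$\|z_k(\theta)-z_k(\theta')\|\le\|\theta-\theta'\|_\infty,\qquad \|z_k(\theta)-z_l(\theta)\|\ge14\quad(k\ne l).\tag{1}$$

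*An example of $\mathcal D_\theta$ has a uniformly random cluster $k$, an input within distance $1$ of $z_k(\theta)$, and label $y_k$.*

**Definition 3.2.** *(Shuffled Dynamic Transfer Learning) The source has descriptor $\theta_0=0$, and the newest task has $\theta_{N+1}=(n,0,\dots,0)$. The descriptors $\theta_1,\dots,\theta_N$ are independent and uniform. At time stamp $j\le N$, the learner receives $\theta_j$ and $m$ independent unlabeled examples of $\mathcal D_{\theta_j}$.*

*An $S$-bit learner keeps one of at most $2^S$ states between time stamps and produces a classifier $h$ from its final state. Its updates may be randomized, time-dependent and computationally unbounded. It has free access to the labeled source distribution, the unlabeled newest distribution, and a random string. Its risk is $\mathbb E\,\epsilon_{N+1}(h)$.*

For $q=1$, sorting the descriptors gives a gradually evolving target, and Definition 3.2 presents that target in uniformly shuffled order. Let $N^*(S)$ be the least $N$ for which some $S$-bit learner has risk at most $1/3$ on every family in $\mathcal X_0$.

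## 4. Theoretical analysis

We first bound all learners and then compare the result with forward scheduling.

### 4.1. Memory lower bound

**Theorem 4.1.** *(Memory Lower Bound) Let $n\ge n_0$, let $K$ be even, and let $m,S\ge1$. Every $S$-bit learner has risk at least $2/5$ on some family in $\mathcal X_0$ in each of the following cases.*

*(a) The number $m$ is arbitrary and*

$$N\le c\,n^q\Big(1+\frac{n}{S\log n}\Big).$$

*(b) We have $m\le cK/\log(nK)$ and*

$$N\le c\,\frac Km\,n^q\Big(1+\frac{nK}{S\log n}\Big).$$

*For $q=1$, the factor $\log n$ can be deleted from both displays.*

For $q=1$ and $K=2$, a hard task is a pair of antipodal points on a circle. As the descriptor grows, the pair makes quarter turns in unknown directions. In general, we hide signs on the vertices of a grid. An unlabeled task reveals the signs at the corners of one cube up to a common flip. The labels of the newest task depend on the relative sign of two distant vertices.

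The proof cuts the stream into batches and the grid into slabs. With little memory, the learner barely notices if the data from a typical slab are drawn once and then repeated in every batch. We call this *freezing* the slab. One batch is too sparse to connect the two sides of a slab. After freezing, we can therefore reverse all signs on the far side without changing the data.

The argument uses little about the grid, as the next theorem shows.

**Theorem 4.2.** *(Synchronization on Any Bounded-Degree Graph) Let $(V,E)$ be a connected graph of maximum degree $D$, with $|E|$ sufficiently large in terms of $D$. Let $o,t\in V$ be at distance $\nu\ge1$, and let $\sigma\in\{\pm1\}^V$ be uniform. An algorithm with $S\ge1$ bits sees $N$ independent uniform edges $uv$, each with the value $\sigma_u\sigma_v$. For a constant $c_D>0$, if*

$$N\le c_D|E|\Big(1+\frac{\nu}{S\log|E|}\Big),$$

*then the algorithm outputs $\sigma_o\sigma_t$ with probability at most $3/5$.*

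Waiting for the edges of one shortest path, in order, takes $|E|\nu$ samples on average and logarithmic memory. At that memory size, all other routes together save at most logarithmic factors.

### 4.2. Connection to existing bounds

A *forward $r$-chain* for cluster $k$ is a sequence $0=j_0<j_1<\dots<j_p=N+1$ with two properties. Successive descriptors are within $\ell_\infty$-distance $r$, and every intermediate time stamp contains an example of cluster $k$. These are the routes open to a label that moves only through nearby meta-pairs with $i<j$.

**Proposition 4.3.** *(Forward Schedules) Let $0<r\le n/2$.*

*(i) If $N\le\frac{\kappa}{2e}\left(\frac n{2r}\right)^{q+1}$, a given cluster has a forward $r$-chain with probability at most $2^{-n/(2r)}$.*

*(ii) Let $q=1$, and link every task to the earlier task with the nearest descriptor. For every $N\ge1$, the probability that all links on the route from the newest task to the source have length at most $r$ is at most $r/n$.*

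The exponent in (i) also governs temporal connectivity when edges carry the time stamps (Brandenberger et al., 2025). Our results relate to earlier bounds in three ways.

- **Meta-pair bounds.** Corollary 4.3 of Wu and He (2022a) bounds the newest error by weighted historical errors and pairwise discrepancies. In our hard families, the Wasserstein distance between two tasks is at most their descriptor distance. Once $N/n^q\to\infty$, some historical task is therefore at vanishing distance from the newest one, with high probability. Yet the risk stays at least $2/5$ up to order $n^{q+1}/(S\log n)$ time stamps. The difficulty lies in the historical errors, which the L2S sampling weights omit.
- **The L2S schedule.** Part (i) applies even to schedules chosen with hindsight. Part (ii) idealizes the nearest-predecessor rule that L2S uses at test time and applies it at every step. Both parts concern routes and are not error bounds for a neural network. Theorem 4.1 does bound the error of any implementation whose parameters and buffer fit in $S$ bits.
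- **Random-query bounds.** Letting the signs depend on one coordinate embeds parity, but gives only about $n^2/S$ for every $q$. Bounds based on sensitivity or influence do not apply directly to a grid, because changing one edge value violates a cycle constraint. Theorem 4.1 gains the missing factor $n^{q-1}$.

## 5. Methodology

We now describe a scheduler that links tasks before their labels are known. Suppose $\mathcal X$ is covered by $2^b$ unit balls, and round each example to the center of a ball containing it. Two points *match* if their distance is at most $6$. Let $Q_a=(a-1,a]\times[0,1]^{q-1}$ for $a=1,\dots,n$. The scheduler has three components.

- **Segments:** The indices $1,\dots,n$ are split into $s$ nonempty intervals of length at most $\lceil n/s\rceil$.
- **Threads:** Each segment holds up to $K$ threads. A thread stores its first point, its last point, and the last index it reached.
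- **Joining:** At the end, threads in adjacent segments are joined by matching endpoints. These meta-pairs may run backward in time.

> **Algorithm 1. Segment scheduler.**
>
> **Input:** The source task, the stream, and an integer $s\in\{1,\dots,n\}$.
>
> 1. Discard any time stamp whose descriptor lies in no $Q_a$.
> 2. For each rounded example $x$ with descriptor in $Q_a$, work in the segment containing $a$.
>    - If $a$ is its first index and $x$ matches no thread's first point, open a thread $(x,x,a)$.
>    - If a thread has index $a-1$ and its last point matches $x$, set its last point to $x$ and its index to $a$.
> 3. After the stream, label the first segment's threads by matching their first points to the source.
> 4. Pass labels from the last points of each segment to the matching first points of the next.
>
> **Output:** Classify an input by the matching last point in the final segment.

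**Theorem 5.1.** *(Scheduler Guarantee) Algorithm 1 uses $sK(2b+\lceil\log_2(n+1)\rceil)$ bits. For every family and $\delta\in(0,1)$, it has zero error on the newest task with probability at least $1-\delta$ whenever*

$$N\ge4\kappa n^q\big(\lceil n/s\rceil+4\log(sK/\delta)\big).$$

*If the same tasks are instead sorted by their first descriptor coordinate, then $s=1$ and $N\ge2\kappa n^q\log(nK/\delta)$ suffice.*

With $s=1$, the algorithm builds forward $2$-chains, so the exponent in Proposition 4.3(i) is sharp. Larger values of $s$ give the full tradeoff.

**Corollary 5.2.** *(Optimal Tradeoff) Let $n\ge n_0$ and $S\ge CK\log(nK)$. Suppose that $K=2$, or that $K$ is even and $m\le cK/\log(nK)$. With $\Lambda=\kappa n^q(1+nK/S)$,*

$$\frac{c\,\Lambda}{\log n}\le N^*(S)\le C\Lambda\log(nK).$$

## 6. Conclusion

In the regimes of Corollary 5.2, and up to logarithms, shuffling makes forward scheduling $n$ times slower. No learner with the memory of one task does better. Memory for $s\le n$ tasks recovers a factor $s$, and pairwise scheduling with backward pairs already attains this limit.

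Two gaps remain. The bounds differ by logarithmic factors. Also, when $K$ grows and $m>cK/\log(nK)$, only Theorem 4.1(a) applies, and we have not determined the dependence on $K$.

## Supplementary material

We use two standard Chernoff bounds for a binomial variable $X$ with mean $\mu$. They are $\Pr(X<\mu/2)\le e^{-\mu/8}$, and $\Pr(X\ge a)\le2^{-a}$ for $a\ge6\mu$. Total variation distance is denoted by $\mathrm{TV}$.

### S.1. Freezing part of a stream

**Lemma S.1.** *Let $P,Q$ be laws of a finite-valued sequence $(M_1,\dots,M_R)$, given by transition kernels $P_r,Q_r$ that depend on the past. Put $H_r^2=\sum_z\big(\sqrt{P_r(z)}-\sqrt{Q_r(z)}\big)^2$. Then*

$$\mathrm{TV}(P,Q)\le2\Big(\mathbb E_P\sum_{r=1}^RH_r^2\Big)^{1/2}.$$

*Proof.* Work under $P$. Let $\xi_r=\sqrt{Q_r(M_r)/P_r(M_r)}$ and $Z_r=\xi_1\cdots\xi_r$, with $Z_0=1$. Conditionally on the past,

$$\mathbb E(1-\xi_r)=H_r^2/2,\qquad \mathbb E(1-\xi_r)^2\le H_r^2.$$

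Let $f(z)=\max(1-z,0)^2$. For $0\le z\le1$ and $\xi\ge0$,

$$f(z\xi)\le(1-z\xi)^2=f(z)+2z(1-z)(1-\xi)+z^2(1-\xi)^2.$$

For $z\ge1$, we have $f(z)=0$ and $f(z\xi)\le(1-\xi)^2$. In both cases,

$$\mathbb E[f(Z_r)\mid\text{past}]\le f(Z_{r-1})+H_r^2.$$

Summing gives $\mathbb Ef(Z_R)\le\mathbb E\sum_rH_r^2$. Finally,

$$\mathrm{TV}(P,Q)=\mathbb E(1-Z_R^2)_+\le2\,\mathbb E(1-Z_R)_+\le2\sqrt{\mathbb Ef(Z_R)}.\qquad\square$$

**Lemma S.2.** *(Freezing) Let $B_{r,i}\sim\mu_i$, for $r\le R$ and $i\le\ell$, be mutually independent and finite-valued. Starting from a fixed $M_0$, let $M_r$ be a randomized function of $(M_{r-1},B_{r,1},\dots,B_{r,\ell})$ with at most $2^S$ values. Let $P$ be the law of $(M_1,\dots,M_R)$. Let $P^{i,\beta}$ be its law when $B_{r,i}$ is replaced by the same value $\beta$ in every round. Then*

$$\frac1\ell\sum_{i=1}^\ell\mathbb E_{\beta\sim\mu_i}\mathrm{TV}(P,P^{i,\beta})\le2\sqrt{RS/\ell}.$$

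*Proof.* Fix a round $r$ and a previous state $z$. The kernel $P_r^{i,\beta}(\cdot\mid z)$ is the law of $M_r$ given $M_{r-1}=z$ and $B_{r,i}=\beta$. The quantity $H_r^2$ is at most the Kullback–Leibler divergence in either direction. Hence, for the pair $P,P^{i,\beta}$,

$$\mathbb E_\beta H_r^2\le\mathbb E_\beta\,\mathrm{KL}\big(P_r^{i,\beta}(\cdot\mid z)\,\|\,P_r(\cdot\mid z)\big)=I(M_r;B_{r,i}\mid M_{r-1}=z).$$

The variables $B_{r,i}$ are independent given $M_{r-1}=z$. These mutual informations therefore sum over $i$ to at most the conditional entropy of $M_r$, which is at most $S$. Average over $z$ under $P$, a law that depends on neither $i$ nor $\beta$. Then sum over $r$ and apply Lemma S.1 and Jensen's inequality. $\square$

### S.2. A synchronization game

Let $V$ be a finite set with a collection of nonempty subsets, called *cells*. Each cell meets at most $\Delta\ge1$ other cells. Vertices have integer heights that differ by at most one within a cell. Two vertices $o,t$ have heights $0,\nu$. The *level* of a cell is its largest height, and each level has at most $w$ cells. Put

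$$p=\frac1{2\Delta},\qquad L=\lceil\log_2(40w)\rceil,\qquad J=\lfloor\nu/L\rfloor.$$

Draw $G$ independent vectors $\sigma^1,\dots,\sigma^G\in\{\pm1\}^V$, each uniform subject to $\sigma^g_o=1$. In each of $R$ rounds, every pair $(g,A)$ with $A$ a cell is independently *open* with probability $p$. The player sees the open pairs and, for each, the restriction $\sigma^g|_A$ up to a common sign. It keeps $S$ bits after each round. From its final state, it guesses $\sigma^g_t$ for a given uniformly random $g$.

**Lemma S.3.** *If $J\ge1$, the player succeeds with probability at most*

$$\frac12+\frac1{80}+2\sqrt{\frac{RS}{GJ}}.$$

*Proof.* For $j=1,\dots,J$, let slab $j$ consist of the cells with level in $((j-1)L,jL]$. Fix $\sigma=(\sigma^g)_g$. The observations from the $GJ$ pieces $i=(g,j)$ are independent, and they are identically distributed across rounds. Treat observations from cells outside all slabs as part of the update randomness. Lemma S.2 then applies.

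Freezing piece $i=(g,j)$ means drawing its open set $F$ once and using it in every round. Write $P_\sigma$ and $P_\sigma^{i,F}$ for the original and frozen laws of the states. Averaging Lemma S.2 over $\sigma$ gives

$$\mathbb E_{i,\sigma,F}\,\mathrm{TV}(P_\sigma,P_\sigma^{i,F})\le2\sqrt{RS/(GJ)}.\tag{2}$$

Fix $i=(g,j)$ and $F$. Let $W$ be the smallest vertex set that contains all vertices of height at least $jL$ and contains every cell of $F$ that it meets. Call $F$ *crossing* if $W$ contains a vertex of height at most $(j-1)L$.

A crossing requires $L$ distinct open cells, the first at level $jL$ and each meeting the next. Indeed, one cell changes the height by at most one, so we may take the first $L$ cells of a shortest connecting chain. Thus

$$\Pr(F\text{ is crossing})\le w\Delta^{L-1}p^L\le w2^{-L}\le1/40.$$

Suppose $F$ is not crossing. Then $o\notin W$ and $t\in W$. Cells below the slab avoid $W$, and cells above it lie in $W$. Each cell of $F$ either avoids $W$ or lies in it.

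Let $\sigma'$ be obtained from $\sigma$ by negating $\sigma^g$ on $W$. Every observation in the frozen process is unchanged, so $P_\sigma^{i,F}=P_{\sigma'}^{i,F}$. The map $\sigma\mapsto\sigma'$ preserves the prior and reverses $\sigma^g_t$. The frozen player therefore guesses $\sigma^g_t$ correctly with probability exactly $1/2$.

Averaged over $F$, the frozen success probability is at most $1/2+1/80$. Equation (2) completes the proof. $\square$

To turn a stream into rounds of this game, we use the following coupling.

**Lemma S.4.** *Let $O$ contain each element of a finite set $U$ independently with probability $p$. For any integer $a\ge0$, one can use $O$ and independent randomness to generate $a$ independent uniform elements of $U$ that all lie in $O$ whenever $a\le|O|$.*

*Proof.* List $O$ in uniformly random order, followed by $U\setminus O$ in uniformly random order. By symmetry, the list is a uniform permutation of $U$. Independently draw $a$ uniform elements, and replace the $i$th distinct value that appears by the $i$th entry of the list. Given the pattern of equalities, the distinct values form a uniform injection into $U$ both before and after replacement. The law is therefore unchanged, and only the first $a$ entries can be used. $\square$

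### S.3. Proof of Theorem 4.1

**The hard families.** Let $\nu=\lfloor n/(11\sqrt q)\rfloor$ and $V=\{0,\dots,\nu\}^q$. The cells are the vertex sets of the $\nu^q$ unit cubes, and height is the first coordinate. Take $o=0$, $t=(\nu,0,\dots,0)$, $\Delta=3^q$ and $w=\nu^{q-1}$. For large $n$ we have $J\ge cn/\log n$. When $q=1$, we have $L=6$ and $J\ge cn$.

Index an orthonormal basis of $\mathbb R^{2^q}$ by $\{0,1\}^q$. Let $\psi(u)=\cos(\pi u/2)$ for $|u|\le1$, and $\psi(u)=0$ otherwise. For $\sigma\in\{\pm1\}^V$, define the continuous map

$$\phi_\sigma(u)=\sum_{v\in V}\sigma_v\Big(\prod_{a=1}^q\psi(u_a-v_a)\Big)e_{v\bmod2},\qquad u\in[0,\nu]^q.$$

On a unit cube, only its corners contribute, and they have distinct parities. In local coordinates $\tau\in[0,1]^q$, the map is a signed coordinate permutation of

$$\bigotimes_{a=1}^q\big(\cos(\pi\tau_a/2),\ \sin(\pi\tau_a/2)\big).$$

This is a unit vector whose partial derivatives are orthogonal and have norm $\pi/2$. Hence $\phi_\sigma$ is $(\pi\sqrt q/2)$-Lipschitz with respect to $\ell_\infty$.

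For $g=1,\dots,K/2$ and $y=\pm1$, place a one-point cluster with label $y$ at

$$z_{g,y}(\theta)=\big(7y\,\phi_{\sigma^g}(\nu\theta/n),\ 14g\big)\in\mathcal X_0.$$

Conditions (1) hold because $7\pi/2<11$. In case (a), all $\sigma^g$ equal one uniform vector with $\sigma_o=1$, and we use the game with $G=1$. In case (b), they are independent such vectors, and $G=K/2$. We say that $\theta$ lies in a cell when $\nu\theta/n$ lies in its cube. Three facts follow from the construction.

1. The labeled source and the unlabeled newest task do not depend on the hidden signs.
2. Given $g$ and a descriptor in cell $A$, an unlabeled example can be generated from $\sigma^g|_A$ known up to sign, because $y$ is uniform.
3. In the newest task, the input $(7y\,e_{t\bmod2},14g)$ has label $y\sigma^g_t$. For uniform $g$ and $y$, the guess $y\,h(7y\,e_{t\bmod2},14g)$ thus equals $\sigma^g_t$ with probability $1-\epsilon_{N+1}(h)$.

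Fix the learner's free random string. It suffices to bound the risk averaged over the hidden signs.

**A bound for unlimited memory.** Only one cell contains $o$. Suppose no example governed by $\sigma^g$ has its descriptor in that cell. Negating $\sigma^g$ on $V\setminus\{o\}$ then preserves the law of the data and reverses the answer. In both cases, such an example appears with probability at most $N/(5N_0)$, where

$$N_0=\nu^q/5\ \text{ in (a)},\qquad N_0=G\nu^q/(5m)\ \text{ in (b)}.$$

The risk is therefore at least $2/5$ for $N\le N_0$.

**Simulation.** Put $\rho=GJ/(6400S)$ and $R=\lfloor\rho\rfloor$, and suppose $R\ge1$. By Lemma S.3, an $R$-round player succeeds with probability at most $1/2+3/80$. We let the player simulate $T$ time stamps per round. The simulation *fails* if it needs a pair that is not open, and the player then moves to an arbitrary state.

In case (a), take $T=\lfloor p\nu^q/2\rfloor$. Draw the cells of the $T$ descriptors by Lemma S.4, and draw the descriptors uniformly within them. By fact 2, any number of examples can be generated from an open cell. The total failure probability is at most $R\,e^{-p\nu^q/8}$. Since $R\le\nu$, this is at most $1/20$ for large $n$.

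In case (b), put $a=pG/(2m)$ and $T=\lfloor a\nu^q/6\rfloor$. Draw the $T$ descriptors privately, and let $T_A$ be the number in cell $A$. Separately for each cell, use Lemma S.4 with $U=\{1,\dots,G\}$ to draw the indices $g$ of its $mT_A$ examples.

Failure at $A$ requires either $T_A>a$ or fewer than $pG/2=am$ open indices. Since $\mathbb ET_A\le a/6$, this has probability at most

$$2^{-a}+e^{-am/4}\le2e^{-a/4}.$$

There are at most $nK$ rounds and $n^q$ cells. The hypothesis on $m$ gives $a\ge p\log(nK)/(4c)$. For small $c$, we thus have $a\ge12$, and the total failure probability is at most $2n^{q+1}Ke^{-a/4}\le1/20$.

In both cases, the drawn descriptors and indices have exactly the law required by Definition 3.2. The real learner and the simulated one can therefore be coupled to agree unless the simulation fails. If $N\le RT$, ignore any surplus time stamps. Fact 3 then gives risk at least

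$$\frac12-\frac3{80}-\frac1{20}>\frac25.$$

**Combining the bounds.** The risk is at least $2/5$ whenever $N\le\max(N_0,RT)$. In both cases $T\ge cN_0$. Also $\max(1,\lfloor\rho\rfloor)\ge(1+\rho)/3$. Hence

$$\max(N_0,RT)\ge cN_0(1+\rho).$$

Substituting $N_0$, $G$ and $J$ proves the theorem. $\square$

### S.4. Proof of Theorem 4.2

Multiplying $\sigma$ by $\sigma_o$ changes neither the data nor the answer, so assume $\sigma_o=1$. Use the edges as cells and the distance from $o$ as height. Take $G=1$, $\Delta=2D$ and $w=|E|$.

If no edge at $o$ is sampled, the answer is independent of the data. Success is therefore at most $3/5$ for $N\le|E|/(5D)$.

Next let $\rho=J/(6400S)$, $R=\lfloor\rho\rfloor$ and $T=\lfloor p|E|/2\rfloor$. If $R\ge1$, simulate as in case (a). The failure probability is at most $|E|e^{-p|E|/8}\le1/20$, so success is at most $3/5$ for $N\le RT$.

The two ranges together cover $N\le c_D|E|(1+\rho)$. The claim follows from $J\ge\nu/L-1$, $S\ge1$ and $L=O(\log|E|)$. $\square$

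### S.5. Proof of Proposition 4.3

(i) A chain has at least $\ell=\lceil n/r\rceil-1\ge n/(2r)$ intermediate time stamps. Fix $\ell$ increasing indices. Given the earlier ones, each is within $r$ of its predecessor and contains cluster $k$ with probability at most $(2r/n)^q/\kappa$. A chain therefore exists with probability at most

$$\binom N\ell\Big(\frac{(2r/n)^q}{\kappa}\Big)^\ell\le\Big(\frac{eN(2r/n)^q}{\kappa\ell}\Big)^\ell\le2^{-\ell}.$$

(ii) Suppose $j>1$ and $\theta_j\ge\theta_1$. Task $1$ is closer to task $j$ than any task to the left of $\theta_1$, so the parent of $j$ also has descriptor at least $\theta_1$. Almost surely $\theta_1>0$, and the route from the newest task must then pass through task $1$. The link from task $1$ to the source has length $\theta_1$, which is at most $r$ with probability $r/n$. $\square$

### S.6. Proofs of Theorem 5.1 and Corollary 5.2

Write $\theta^{(a)}=(a,0,\dots,0)$. A rounded example of cluster $k$ from $Q_a$ lies within distance $3$ of both $z_k(\theta^{(a-1)})$ and $z_k(\theta^{(a)})$. Rounding, the cluster radius and the movement of the center each contribute at most $1$. Source and newest inputs lie within distance $1$ of their centers at $\theta^{(0)}$ and $\theta^{(n)}$.

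Every comparison made during the stream, or in joining complete threads and classifying, involves two points with a common reference descriptor. Their distance is at most $6$ if they share a cluster and at least $8$ otherwise. Each thread thus follows one cluster, and each segment has at most one thread per cluster. This gives the memory bound. It also shows that the output has zero error once all $sK$ threads reach the ends of their segments.

A time stamp lies in a specified $Q_a$ and contains a specified cluster with probability

$$\gamma=n^{-q}\big(1-(1-1/K)^m\big)\ge\frac1{2\kappa n^q}.$$

An unfinished thread opens or advances with this probability at every time stamp. It needs at most $\lceil n/s\rceil$ such steps. The hypothesis gives

$$N\gamma\ge2\lceil n/s\rceil+8\log(sK/\delta).$$

Each thread is therefore unfinished with probability at most $e^{-N\gamma/8}\le\delta/(sK)$, and a union bound proves the first claim.

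In sorted order with $s=1$, it suffices that every pair $(Q_a,k)$ appears. This fails with probability at most $nKe^{-N\gamma}\le\delta$, which proves Theorem 5.1.

For Corollary 5.2, the lower bound follows from Theorem 4.1, using $\kappa\le2$ when $K=2$. For the upper bound, $\mathcal X_0$ has $b=O(\log K)$. Take $\delta=1/3$ and the largest $s\le n$ that fits in $S$ bits. Then $s\ge1$ and $n/s\le1+CnK\log(nK)/S$, so Theorem 5.1 gives the claim. $\square$
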